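# Equal-Variance Structure Learning under Random Error Variances: Tolerance and Complete Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scores that assume equal error variances can orient edges that the Markov equivalence class leaves undirected. We ask whether the assumption is harmless when the variances are only equal in distribution, and show that it is not. An incorrect ordering averages the error variances, and the score rewards this averaging. For well-conditioned Gaussian directed acyclic graph (DAG) models, we bound from above and below the number of nodes misplaced by the minimum-trace ordering. The bounds determine the tolerable heterogeneity up to a constant, and it has the same order for independent and for adversarial variances. For autoregressive DAGs with constant weights, arbitrarily small i.i.d. heterogeneity makes the equal-variance order posterior reverse a fraction of the edges that tends to one. When the weights are also random, an explicit threshold separates nearly complete recovery from nearly complete reversal.

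## 1 Introduction

We study the edge directions selected by an equal-variance score when the error variances of a Gaussian DAG model are independent draws from a common distribution. Exactly equal variances identify the DAG (Peters and Bühlmann, 2014), and the true ordering then minimizes the sum of the residual variances. This minimum-trace principle underlies least-squares structure learning (Loh and Bühlmann, 2014; Zheng et al., 2018; Aragam et al., 2019). Chang et al. (2024) built an empirical Bayes posterior on it, so that an order-based sampler would not have to traverse large equivalence classes.

Section 4.3 of Chang et al. (2024) contains the experiment that motivates this paper. They drew the error variances i.i.d. and computed the posterior exactly on seven nodes. Even under strong heterogeneity, their posterior flipped fewer edges than a score-equivalent one, so in that example the false assumption cost nothing in flip rate. The two-node case suggests a general explanation. There the score puts first the variable with the smaller marginal variance, which is correct with probability at least one half whenever the error variances are exchangeable. One might therefore expect random heterogeneity to act as noise, at worst reducing the choice of direction to a coin toss.

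Existing theory does not address this expectation. Loh and Bühlmann (2014, Theorem 9) showed that the true DAG remains optimal if the ratio of the largest to the smallest variance is below $1+g_{\rm LB}/p$, where $g_{\rm LB}$ is a score gap and $p$ is the number of nodes. Chang and Kim (2025) proved that it remains optimal when the variances increase along the true ordering; see Dallakyan and Ni (2024) for a related majorization criterion. On the negative side, least squares is sensitive to the scale of the variables (Reisach et al., 2021), and it selects a wrong DAG on parameter sets of positive measure (Ng et al., 2024). These results give neither the size nor the direction of the error under random variances.

We show that random heterogeneity produces a systematic bias against the true ordering. The residuals of an incorrect ordering are mixtures of the true errors, and mixing makes variances more nearly equal. The resulting gain is proportional to the variance of the error variances and to the number of misplaced nodes. For general DAGs, this yields two-sided bounds on the bias. The tolerable heterogeneity is the square root of the smallest score gap per misplaced node, which sharpens the condition of Loh and Bühlmann (2014) and supplies a converse.

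For autoregressive DAGs we also determine what replaces the truth, among all $p!$ orderings and with $p$ possibly much larger than the sample size. With constant weights, the posterior reverses almost every edge under every sufficiently narrow non-degenerate distribution of the variances. With random weights, the outcome depends on whether the weights or the variances are more heterogeneous.

Two older ideas enter the proofs. Forward and backward innovations of a stationary process are related by an all-pass filter (see Georgiou and Lindquist, 2013). The closest analogue we know of the averaging effect is that the best backward predictor of an autoregression is linear only for Gaussian innovations (Cambanis and Fakhre-Zakeri, 1996). To control all orderings, we charge a fixed cost for each change of direction and compare it with a random bulk gain, as in the arguments of Peierls (1936) and Imry and Ma (1975).

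## 2 The minimum-trace DAG under unequal variances

### 2.1 Notation and terminology

Let $[p]=\{1,\dots,p\}$, and let $\mathbb S^p$ be the set of orderings of $[p]$. For $\sigma\in\mathbb S^p$, write $i\prec j$ if $i$ precedes $j$, and put $P_j^\sigma=\{i:i\prec j\}$. We identify a DAG $G$ with its edge set and write $\mathrm{Pa}_j(G)$ for the parents of $j$. The set $\mathcal G_p^\sigma$ consists of the DAGs with $\mathrm{Pa}_j(G)\subseteq P_j^\sigma$ for all $j$. The true DAG is $G^*$, and $[\sigma^*]$ is the set of orderings consistent with it.

A node is *misplaced* by $\sigma$ if it precedes one of its parents in $G^*$. The number of misplaced nodes is $m(\sigma)$, so $m(\sigma)=0$ exactly when $\sigma\in[\sigma^*]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Model specification

The random vector $\mathsf X$ satisfies
$$
L\mathsf X=\mathsf e,\qquad L=I-B^{\rm T},\qquad \mathsf e\sim N_p(0,\Omega),\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_p),
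$$
where $B$ is the weighted adjacency matrix of $G^*$. Let $\Sigma$ be the covariance matrix of $\mathsf X$, and define
$$
\omega_j^\sigma=\operatorname{Var}(\mathsf X_j\mid \mathsf X_{P_j^\sigma}),\qquad T(\sigma)=\sum_j\omega_j^\sigma,\qquad T(G)=\sum_j\operatorname{Var}(\mathsf X_j\mid \mathsf X_{\mathrm{Pa}_j(G)}).
$$
A minimizer of $T(\sigma)$ is a *minimum-trace ordering*. Every $\sigma\in[\sigma^*]$ has trace $T^*=\sum_j\omega_j$. Since $\prod_j\omega_j^\sigma=\det\Sigma$,
$$
T(\sigma)=p+\log\det\Sigma+\sum_jh(\omega_j^\sigma),\qquad h(v)=v-1-\log v. \tag{1}
$$

Given $n$ independent copies of $\mathsf X$, let $\mathrm{RSS}_j(G)$ be the residual sum of squares from regressing variable $j$ on its parents in $G$. The score of Chang et al. (2024) is
$$
\phi(G)=-\lambda|G|-\frac{\alpha np+\kappa}{2}\log\sum_j\mathrm{RSS}_j(G).
$$
Here $\alpha\in(0,1)$, $\kappa\ge0$ and $\lambda\ge0$; in their notation, $\lambda=c_0\log p+\frac12\log(1+\alpha/\gamma)$. Let $\hat G_\sigma$ maximize $\phi$ over the DAGs in $\mathcal G_p^\sigma$ with in-degrees at most $d_{\rm in}$. The posterior $\pi_n$ draws $\sigma$ with probability proportional to $\exp\{\phi(\hat G_\sigma)\}$ and returns $G=\hat G_\sigma$. For fixed $p$ and hyperparameters, and with no in-degree restriction, it concentrates on the minimum-trace orderings as $n\to\infty$.

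### 2.3 Averaging of the error variances

Fix $\sigma$, and first consider the model with the same $B$ and with $\Omega=I$. Let $v_j$ be the value of $\omega_j^\sigma$ in that model, and let $L_\sigma\mathsf X$ be its vector of residuals under $\sigma$. Thus $L_\sigma$ is unit triangular with respect to $\sigma$, and
$$
U=\operatorname{diag}(v)^{-1/2}L_\sigma L^{-1}
$$
is orthogonal. Both $v$ and $U$ depend only on $B$ and $\sigma$.

**Proposition 1.** For any $\Omega$, write $\omega_j^\sigma=v_jw_j$ and $W=U\Omega U^{\rm T}$.

(i) Each $w_j$ lies between a harmonic and an arithmetic mean of the error variances:
$$
\Big(\sum_lU_{jl}^2/\omega_l\Big)^{-1}\le w_j\le\sum_lU_{jl}^2\omega_l=W_{jj}.
$$

(ii) The vector $(\log w_j)_j$ is majorized by $(\log\omega_j)_j$.

(iii) If every $\omega_j\in[1/2,3/2]$, then $q/3\le\sum_j(W_{jj}-w_j)\le q$, where $q=\sum_{i\ne j}W_{ij}^2$.

*Proof.* Deferred to Section A.1. ∎

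*Remark 1.* An incorrect ordering has two effects. The factors $v_j$ spread out the residual variances, and this is the source of identifiability. The factors $w_j$ are always at least as equal as the true variances, and this works against identifiability. Chang and Kim (2025, Lemma 4) showed that the first effect prevails when the variances increase along the true ordering.

### 2.4 Size of the bias

Let $\Delta(\sigma)=\sum_jv_j-p$ be the trace gap of $\sigma$ under equal variances, and define
$$
\bar m(t)=\max\{m(\sigma):\Delta(\sigma)\le t\,m(\sigma)\},\qquad t\ge0.
$$
This is the largest number of nodes that can be misplaced at a cost of at most $t$ each. We use the following conditions.

(C1) The eigenvalues of $L^{\rm T}L$ lie in $[1/M,M]$.

(C2) For some $\beta_0\in(0,1)$, every nonzero weight satisfies $|B_{ij}|\ge\beta_0$ and $\big||B_{ij}|-1\big|\ge\beta_0$.

**Theorem 1 (Size of the bias).** Assume (C1), (C2) and $\max_j|\omega_j-1|\le\varepsilon\le1/2$. There are constants $c,C$, depending only on $M$ and $\beta_0$, for which the following statements hold.

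(i) Every minimum-trace ordering $\hat\sigma$ satisfies $m(\hat\sigma)\le\bar m(C\varepsilon^2)$.

(ii) Suppose that the $\omega_j$ are independent, with mean 1 and variance $\tau^2>0$. For each $t>0$, with probability at least $1-Ct/\tau^2$, every minimum-trace ordering satisfies
$$
m(\hat\sigma)\ge c\,(\tau/\varepsilon)^2\,\bar m(t).
$$

*Proof.* Deferred to Section A.2. ∎

For variances uniform on $[1-\varepsilon,1+\varepsilon]$, the number of misplaced nodes therefore lies between $c\,\bar m(c\varepsilon^2)$ and $\bar m(C\varepsilon^2)$ with probability at least $0.99$. Faithfulness is not assumed.

**Corollary 1 (Tolerance).** In the setting of Theorem 1, let $G^*$ be non-empty and put $\theta=\min_{\sigma\notin[\sigma^*]}\Delta(\sigma)/m(\sigma)$. If $\varepsilon^2<\theta/C$, the set of minimum-trace orderings is $[\sigma^*]$. For independent variances as in part (ii), the probability that a true ordering has minimum trace is at most $C\theta/\tau^2$.

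*Proof.* We have $\bar m(t)=0$ for $t<\theta$, and $\bar m(\theta)\ge1$. ∎

*Remark 2.* The tolerance thus has order $\sqrt\theta$ for both adversarial and independent variances. Loh and Bühlmann (2014, Section 5.2) used a gap with a similar normalization to control sampling error. On a directed path with a fixed weight $0<|\beta|<1$, their gap $g_{\rm LB}$ is bounded, so their misspecification condition permits a spread of order $1/p$. For this path $\theta$ has order $1/p$, by (4) and (A.2) below. The actual tolerance has order $p^{-1/2}$.

## 3 Posterior edge directions for autoregressive DAGs

### 3.1 Complete reversal

Fix $k\ge1$ and nonzero numbers $\beta_1,\dots,\beta_k$ such that $1-\sum_r\beta_rz^r$ has no zero in the closed unit disc. Let $(\xi_j,\zeta_j)$, $j\in\mathbb Z$, be i.i.d. with values in $[-1,1]^k\times[-1,1]$. Given these parameters, consider
$$
\mathsf X_j=\sum_{r=1}^{\min(k,j-1)}(\beta_r+\varepsilon\xi_{jr})\mathsf X_{j-r}+\mathsf e_j,\qquad \omega_j=1+\varepsilon\zeta_j,\qquad j\in[p]. \tag{2}
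$$
The parameters are drawn once and shared by all $n$ observations. For small $\varepsilon$, the true DAG has the edges $j-r\to j$ with $r\in[k]$. Let $G^\dagger$ be the DAG with all these edges reversed. Neither DAG has a v-structure, so the two are Markov equivalent. The fractions of correctly oriented and of flipped edges in a DAG $G$ are
$$
\mathrm{Correct}(G)=\frac{|G\cap G^*|}{|G^*|},\qquad \mathrm{Flip}(G)=\frac{|G\cap G^\dagger|}{|G^*|}. \tag{3}
$$
The expectation $\mathbb E$ averages over the parameters, the data and a draw from $\pi_n$. Limits are taken with $\beta$, $\varepsilon$, $\alpha$ and the parameter distribution fixed, under the following condition.

(C3) $p\to\infty$, $d_{\rm in}\ge k$, $d_{\rm in}\log p=o(n)$ and $\lambda=o(n)$.

The sample size may thus be only slightly larger than $\log p$, or arbitrarily large.

**Theorem 2 (Complete reversal).** There is $\varepsilon_0>0$, depending only on $\beta$, with the following property. If $\xi_j=0$, the law of $\zeta_j$ is non-degenerate, $0<\varepsilon\le\varepsilon_0$ and (C3) holds, then
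$$
\mathbb E\,\mathrm{Flip}(G)\to1.
$$

*Proof.* Deferred to Section B.5. ∎

*Remark 3.* For $k=1$, the comparison of $G^*$ with $G^\dagger$ can be checked directly. With $a_j=\operatorname{Var}(\mathsf X_j)$,
$$
T(G^\dagger)-T(G^*)=\beta^2(a_p-a_1)-\beta^2\sum_{j<p}\frac{(a_{j+1}-a_j)^2}{a_{j+1}}. \tag{4}
$$
The evidence for the true direction is a bounded boundary term. Every fluctuation of the marginal variances, upward or downward, counts for the opposite direction.

*Remark 4.* The reversal is caused by the score. A score-equivalent order posterior that has learned the equivalence class is uniform on the orderings of its members. Its mean flip rate is $1/2$, by the symmetry $j\mapsto p+1-j$. Moreover, for small $\varepsilon$ and all $j>i$,
$$
\operatorname{Var}(\mathsf X_j\mid\mathsf X_1,\dots,\mathsf X_{i-1})\ge\omega_j+B_{j-1,j}^2\,\omega_{j-1}>\omega_i.
$$
Hence the top-down algorithm of Chen et al. (2019), applied to $\Sigma$, returns the true ordering; see also Park (2020). Chang et al. (2024) initialize their sampler with a version of this algorithm. In model (2) with constant weights, a sampler that starts at the true ordering and mixes must reverse almost every edge.

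### 3.2 A threshold for random edge weights

Variation in the weights makes the backward residual variances less equal, and so favors the true direction. To compare the two effects, expand $(1-\sum_r\beta_rz^r)^{-1}=\sum_{s\ge0}\psi_sz^s$, and put $\psi_s=0$ for $s<0$. Define
$$
u_s=\psi_{-s}-\sum_{r=1}^k\beta_r\psi_{r-s},\qquad \psi^{(s)}=(\psi_{1-s},\dots,\psi_{k-s})^{\rm T},\qquad s\in\mathbb Z.
$$
We show in Section B.1 that $\sum_su_s^2=1$ and $\sum_su_s^4<1$. Let
$$
D=4\sum_su_s^2\,\psi^{(s){\rm T}}\operatorname{Cov}(\xi_0)\,\psi^{(s)}-\Big(1-\sum_su_s^4\Big)\operatorname{Var}(\zeta_0).
$$

**Theorem 3 (Threshold).** Assume (C3). Let $\xi_0$ and $\zeta_0$ be independent and centered, with $D\ne0$. There are $\varepsilon_1,c,C>0$, depending only on $\beta$ and $D$, such that for $0<\varepsilon\le\varepsilon_1$,
$$
\liminf\mathbb E\,\mathrm{Correct}(G)\ge1-Ce^{-c/\varepsilon^2}\quad\text{if }D>0,
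$$
$$
\liminf\mathbb E\,\mathrm{Flip}(G)\ge1-Ce^{-c/\varepsilon^2}\quad\text{if }D<0.
$$

*Proof.* Deferred to Section B.6. ∎

**Corollary 2.** Let $\Gamma$ be the covariance matrix of $k$ consecutive values of the stationary autoregression with coefficients $\beta$ and unit error variance. If $\operatorname{Cov}(\xi_0)=\nu_B\Gamma^{-1}$ and $\operatorname{Var}(\zeta_0)=2\nu_\omega$, then
$$
D=2\Big(1-\sum_su_s^4\Big)(\nu_B-\nu_\omega).
$$
In particular, for $k=1$, $D$ has the sign of $2\operatorname{Var}(\xi_0)-(1-\beta^2)\operatorname{Var}(\zeta_0)$.

*Proof.* Deferred to Section B.7. ∎

*Remark 5.* The inverse Fisher information for the weights and the variance of one equation is $\operatorname{diag}(\Gamma^{-1},2)$. So the true direction prevails when the weights are more heterogeneous than the variances, with both measured in units of standard error. A concentrated Wishart prior, which is the score-equivalent prior of Geiger and Heckerman (2002), has $\nu_B=\nu_\omega$ to leading order. In this sense score equivalence lies on the boundary between the two regimes.

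*Remark 6.* Theorems 2 and 3 also hold for the maximizer of $\phi$, with the same proofs. They do not conflict with the consistency theorem of Chang et al. (2024), whose minimum-trace assumption fails here. We do not treat $D=0$ or large $\varepsilon$. The constants $\varepsilon_0$ and $\varepsilon_1$ come from a compactness argument and are not explicit.

---

# Supplementary material

## A Proofs for general DAGs

### A.1 Proof of Proposition 1

The vector $\mathsf Y=\operatorname{diag}(v)^{-1/2}L_\sigma\mathsf X=U\mathsf e$ has covariance $W$. Put $P=P_j^\sigma$. Since $L_\sigma$ is unit triangular, $\mathsf Y_P$ and $\mathsf X_P$ have the same span, and $\sqrt{v_j}\,\mathsf Y_j-\mathsf X_j$ belongs to it. Hence
$$
w_j=\operatorname{Var}(\mathsf Y_j\mid\mathsf Y_P)=W_{jj}-W_{jP}W_{PP}^{-1}W_{Pj}.
$$
This lies between $1/(W^{-1})_{jj}$ and $W_{jj}$. As $W^{-1}=U\Omega^{-1}U^{\rm T}$, part (i) follows.

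The Cholesky factor of $W$ in the order $\sigma$ has eigenvalues $\sqrt{w_j}$ and singular values $\sqrt{\omega_j}$. For an invertible matrix, the logarithms of the absolute eigenvalues are majorized by the logarithms of the singular values (Weyl, 1949). This proves (ii).

For (iii), the eigenvalues of $W_{PP}^{-1}$ lie in $[2/3,2]$, and $\sum_j\|W_{P_j^\sigma,j}\|^2=q/2$. ∎

### A.2 Proof of Theorem 1

Fix $\sigma$, and write $m=m(\sigma)$ and $\Delta=\Delta(\sigma)$.

*Step 1: the equal-variance model.* In this step $\Omega=I$. By (C1), $v_j\in[1/M,M]$. Since $\det\Sigma=1$, identity (1) gives
$$
\Delta=\sum_jh(v_j)\ge\frac1{2M^2}\sum_j(v_j-1)^2. \tag{A.1}
$$
If $m\ge1$, let $j$ be the first misplaced node in $\sigma$. The set $P_j^\sigma$ contains the parents of all its members, so it contains no descendant of $j$. Thus $\mathsf e_j$ is independent of $(\mathsf X_j-\mathsf e_j,\mathsf X_{P_j^\sigma})$. Since $P_j^\sigma$ omits a parent of $j$, we get $v_j\ge1+\beta_0^2/M$. Therefore
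$$
\Delta\ge c\quad\text{whenever }m\ge1. \tag{A.2}
$$

If $j$ is not misplaced, $\mathsf X_j$ and $\mathsf e_j$ have the same residual on $\mathsf X_{P_j^\sigma}$. It follows that $v_j\le1$ and $U_{jj}=\sqrt{v_j}$. Only misplaced nodes can have $v_j>1$, so (A.1) gives
$$
\sum_j|v_j-1|=2\sum_j(v_j-1)_+-\Delta\le C\min\{m,\sqrt{m\Delta}\}. \tag{A.3}
$$
Consequently
$$
\|U-I\|_F^2=2\sum_j(1-U_{jj})\le4m+2\sum_j|v_j-1|\le Cm. \tag{A.4}
$$

*Step 2: part (i).* Let $y_j=\omega_j-1$ and $Y=\operatorname{diag}(y)$. Let $H$ be the doubly stochastic matrix with entries $U_{jl}^2$. Using $W_{jj}=1+(Hy)_j$ and $\operatorname{tr}W=T^*$, we obtain
$$
T(\sigma)-T^*=\Delta+(v-\mathbf 1)^{\rm T}Hy-\sum_jv_j(W_{jj}-w_j). \tag{A.5}
$$
By (A.3), the middle term has absolute value at most $C\varepsilon\sqrt{m\Delta}$. By (A.4),
$$
q\le\|UYU^{\rm T}-Y\|_F^2\le4\varepsilon^2\|U-I\|_F^2\le C\varepsilon^2m.
$$
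Proposition 1(iii) now gives
$$
T(\sigma)-T^*\ge\Delta(\sigma)/2-C\varepsilon^2m(\sigma)\quad\text{for every }\sigma. \tag{A.6}
$$
The left side is non-positive at $\hat\sigma$, which proves (i).

*Step 3: misplaced nodes force averaging.* Put $\chi=\sum_j(1-\sum_lU_{jl}^4)$. Choose $\delta\in(0,1)$ with $\sqrt M(\delta+\sqrt{2\delta})<\beta_0$.

Suppose a misplaced node $j$ has $|v_j-1|\le\delta$ and $U_{jl}^2\ge1-\delta$ for some $l$. Since $L_\sigma=\operatorname{diag}(v)^{1/2}UL$, row $j$ of $L_\sigma$ is at Euclidean distance less than $\beta_0$ from plus or minus row $l$ of $L$. If $l\ne j$, their $j$th entries have absolute values $1$ and $|B_{jl}|$, contradicting (C2). If $l=j$, take a parent $i$ of $j$ with $j\prec i$. Their $i$th entries have absolute values $0$ and $|B_{ij}|$, again contradicting (C2).

So every misplaced node has $|v_j-1|>\delta$ or $1-\sum_lU_{jl}^4>\delta$. By (A.1),
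$$
m\le C(\Delta+\chi). \tag{A.7}
$$

*Step 4: part (ii).* We may assume $\bar m(t)\ge1$. We may also assume $t\le c_1\tau^2$ for a small constant $c_1$, since otherwise the claim is vacuous for $C\ge1/c_1$.

Choose $\sigma$ with $m=\bar m(t)$ and $\Delta\le tm$. This choice does not depend on $\Omega$. By (A.2), $m\ge c/t$. By (A.7), $\chi\ge c_2m$ for all small $c_1$, where $c_2$ does not depend on $c_1$.

Let $A=I-H^{\rm T}H$, so that $0\preceq A\preceq I$ and $\operatorname{tr}A=\chi$. Since $A\mathbf 1=0$,
$$
q=\|W\|_F^2-\sum_jW_{jj}^2=\omega^{\rm T}A\omega=y^{\rm T}Ay.
$$
Thus $q$ has mean $\tau^2\chi$. Independence and $|y_j|\le1/2$ give
$$
\operatorname{Var}(q)=2\tau^4\sum_{i\ne j}A_{ij}^2+\sum_j\operatorname{Var}(y_j^2)A_{jj}^2\le\tau^2\chi/2.
$$
The middle term of (A.5) has mean zero and variance at most $\tau^2\|v-\mathbf 1\|^2\le C\tau^2tm$. By Chebyshev's inequality, with probability at least $1-Ct/\tau^2$,
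$$
q\ge\frac{c_2\tau^2m}{2}\qquad\text{and}\qquad(v-\mathbf 1)^{\rm T}Hy\le\frac{c_2\tau^2m}{12M}.
$$
On this event, (A.5) and Proposition 1(iii) yield
$$
T(\sigma)-T^*\le tm+\frac{c_2\tau^2m}{12M}-\frac{c_2\tau^2m}{6M}\le-c\tau^2m.
$$
Applying (A.6) to $\hat\sigma$ gives $-C\varepsilon^2m(\hat\sigma)\le T(\hat\sigma)-T^*\le-c\tau^2\bar m(t)$, as required. ∎

## B Proofs for autoregressive DAGs

Constants in this section depend only on $\beta$ unless stated otherwise. We take $\varepsilon\le\varepsilon_0<1/2$ and decrease $\varepsilon_0$ finitely many times. The bounds in Sections B.1–B.3 hold for every realization of the parameters.

### B.1 Locality of conditional variances

Extend (2) to $\mathbb Z$. Let $L$ now denote the operator on $\ell^2(\mathbb Z)$ with $L_{jj}=1$ and $L_{j,j-r}=-\beta_r-\varepsilon\xi_{jr}$, and put $\Theta=L^{\rm T}\Omega^{-1}L$. Write $L_0$ and $\Theta_0$ for these operators at $\varepsilon=0$.

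The entries of $L_0^{-1}$ are $\psi_{i-j}$, which decay exponentially. For small $\varepsilon$, a Neumann series shows that $L$ and its restrictions to intervals have uniformly bounded lower triangular inverses. Hence $\Theta$ and the precision matrix $\Sigma^{-1}$ of (2) have spectra in a fixed interval $[1/M,M]$, with $M>1$. Both have bandwidth $k$, and their entries agree on $[p-k]\times[p-k]$.

For $j\in Q\subseteq\mathbb Z$, define $V(j,Q)=\{(\Theta_{QQ})^{-1}\}_{jj}$, and define $V_0$ in the same way from $\Theta_0$. By the Schur complement formula, $V(j,Q)$ is the conditional variance of coordinate $j$ of $L^{-1}\mathsf e$ given the coordinates outside $Q$. Also,
$$
1/V(j,Q)=\min\{x^{\rm T}\Theta x:x\in\ell^2(Q),\ x_j=1\},\qquad|V(j,Q)-V_0(j,Q)|\le C\varepsilon. \tag{B.1}
$$

The next lemma is a standard property of band matrices (Demko et al., 1984).

**Lemma 1.** There is $\rho\in(0,1)$ with the following property. Let $A$ and $A'$ be symmetric operators indexed by subsets of $\mathbb Z$ containing $j$, with bandwidth $k$ and spectra in $[1/M,M]$. Then $|(A^{-1})_{ij}|\le C\rho^{|i-j|}$. If their index sets and entries agree on $[j-r,j+r]$, then $|(A^{-1})_{jj}-(A'^{-1})_{jj}|\le C\rho^r$.

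*Proof.* In the series $A^{-1}=M^{-1}\sum_{t\ge0}(I-A/M)^t$, the $t$th power has norm at most $(1-M^{-2})^t$ and bandwidth $kt$. Its $(j,j)$ entry depends only on indices within distance $kt$ of $j$. Take $\rho=(1-M^{-2})^{1/k}$. ∎

The forward and backward residual variances are
$$
V(j,[j,\infty))=\omega_j,\qquad\omega_j'=V(j,(-\infty,j]).
$$
At $\varepsilon=0$ the process is stationary and Gaussian, hence invariant under reflection. Both variances then equal 1, so in general $|\omega_j'-1|\le C\varepsilon$.

The convolution operators $L_0$ and $L_0^{\rm T}$ commute, so $L_0^{\rm T}L_0^{-1}$ is orthogonal. Its $(j,j+s)$ entry is $u_s$, and therefore $\sum_su_s^2=1$. We have $u_s=0$ for $s>k$ and $u_k=-\beta_k$. The root condition gives $0<|\beta_k|<1$, so at least two of the $u_s$ are nonzero. Finally, define $x^*$ by $x^*_i=\psi_{-i}$. This vector is supported on $(-\infty,0]$ and satisfies
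$$
x_0^*=1,\qquad(L_0x^*)_s=u_s,\qquad(\Theta_0x^*)_i=\mathbb 1\{i=0\}\quad(i\le0). \tag{B.2}
$$

### B.2 Orderings with equal residual variances

For a total order $\prec$ on $\mathbb Z$, let $P_j=\{i:i\prec j\}$ and $Q_j=\mathbb Z\setminus P_j$. Call $j$ *forward* if $j-1\prec j\prec j+1$, *backward* if $j+1\prec j\prec j-1$, and *turning* otherwise.

**Lemma 2.** There are $R,\delta>0$ such that, for every total order on $\mathbb Z$ and every turning node $j$, some $i\in[j-R,j+R]$ satisfies $|V_0(i,Q_i)-1|\ge\delta$.

*Proof.* We first show that an order with $V_0(i,Q_i)=1$ for all $i$ is the natural order or its reverse.

Let $\mathsf X$ be the stationary process at $\varepsilon=0$, and put $f(S)=\log\det\operatorname{Cov}(\mathsf X_S)$ for finite $S$. The variance of $\mathsf X_i$ given any set of earlier times is at least 1. It is at least $1+\beta_1^2$ if that set omits $i-1$. Factoring the determinant in the natural order therefore gives
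$$
f(S)\ge\log(1+\beta_1^2)\times(\text{number of maximal intervals in }S).
$$
For a finite interval $J$, the same factorization gives $f(J)\le k\log M$.

Now factor the determinant for $J$ in the order $\prec$. Each factor $\operatorname{Var}(\mathsf X_i\mid\mathsf X_{P_i\cap J})$ is at least $V_0(i,Q_i)=1$. The factors with $i\in P_j\cap J$ multiply to $e^{f(P_j\cap J)}$. Hence $f(P_j\cap J)\le k\log M$ for every $J$, and each $P_j$ is a finite union of possibly unbounded intervals.

The order has no least element, because $V_0(i,\mathbb Z)>1$. It has no greatest element, because $V_0(i,\{i\})=(1+\sum_r\beta_r^2)^{-1}<1$. So every $P_j$ is infinite and has an infinite complement, and is therefore bounded on exactly one side. The sets $P_j$ are nested, so this side is the same for all $j$. By reflection, assume that they are bounded above.

Then $[j,\infty)$ has a $\prec$-least element $i$, and $P_i\subseteq(-\infty,j-1]$. If $i>j$, we would have $V_0(i,Q_i)\ge1+\beta_1^2$. Hence $i=j$ for every $j$, and $\prec$ is the natural order.

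If the lemma were false, then for each integer $R\ge1$ there would be an order that turns at 0 and has $|V_0(i,Q_i)-1|<1/R$ for all $|i|\le R$. Along a subsequence, the relative order of every pair stabilizes. The limit is a total order that turns at 0. By Lemma 1, it has $V_0(i,Q_i)=1$ for all $i$, which is a contradiction. ∎

### B.3 The cost of changing direction

Classify the nodes $2,\dots,p-1$ under $\sigma\in\mathbb S^p$ as above. Let $Z$ consist of the turning nodes together with $1$ and $p$. Fix a reference DAG $G_0\in\{G^*,G^\dagger\}$.

- If $G_0=G^*$, let $F$ be the set of backward nodes, and put $g_j=h(\omega_j')-h(\omega_j)$.
- If $G_0=G^\dagger$, let $F$ be the set of forward nodes, and put $g_j=h(\omega_j)-h(\omega_j')$.

Adjacent nodes outside $Z$ have the same type. Thus $F$ is a union of at most $|Z|$ intervals, each bordered by nodes of $Z$. The sequence $(g_j)$ is stationary and ergodic, and $|g_j|\le b:=C\varepsilon^2$.

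**Lemma 3.** There is $c_*>0$ such that, for every $\sigma$ and every $G\in\mathcal G_p^\sigma$, some integer $K\ge|Z|$ satisfies
$$
T(G)-T(G_0)\ge c_*K+\sum_{j\in F}g_j-C,\qquad|G_0\setminus G|\le k(K+|F|).
$$

*Proof.* Put $t_j^0=\omega_j$ if $G_0=G^*$, and $t_j^0=\omega_j'$ otherwise. Let $t_j$ equal $\omega_j$ at forward nodes, $\omega_j'$ at backward nodes, and $t_j^0$ on $Z$.

Let $r_j$ be the distance from $j$ to $Z$. The ordering is monotone on $[j-r_j,j+r_j]$, so Lemma 1 gives
$$
|\omega_j^\sigma-t_j|\le C\rho^{r_j},\qquad\sum_j|\omega_j^\sigma-t_j|\le C|Z|. \tag{B.3}
$$

Extend $\sigma$ to a total order on $\mathbb Z$. At distance at least $R'$ from $\{1,p\}$, Lemma 1 and (B.1) give $|\omega_i^\sigma-V_0(i,Q_i)|\le C(\rho^{R'}+\varepsilon)$. We also have $|t_i-1|\le C\varepsilon$. Take $R'$ large and $\varepsilon_0$ small. By Lemma 2, all but boundedly many nodes of $Z$ then lie within distance $R$ of a node $i$ with $|\omega_i^\sigma-t_i|\ge\delta/2$. Hence
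$$
\sum_j(\omega_j^\sigma-t_j)^2\ge c|Z|-C. \tag{B.4}
$$

On $[1/M,M]$ we have $h(v)\ge h(t)+h'(t)(v-t)+(v-t)^2/(2M^2)$, and $|h'(t_j)|\le C\varepsilon$. By (B.3) and (B.4),
$$
\sum_jh(\omega_j^\sigma)\ge\sum_jh(t_j)+(c-C\varepsilon)|Z|-C.
$$
The distribution is Markov with respect to $G_0$. So (1) and (B.3), applied to the ordering of $G_0$, give $T(G_0)=p+\log\det\Sigma+\sum_jh(t_j^0)+O(1)$. Since $\sum_j\{h(t_j)-h(t_j^0)\}=\sum_{j\in F}g_j$, for small $\varepsilon_0$ we obtain
$$
T(\sigma)-T(G_0)\ge c|Z|+\sum_{j\in F}g_j-C. \tag{B.5}
$$

It remains to pass from $\sigma$ to $G$. Fix $R''>k$. Call a node $j$ with $r_j\ge R''$ *deficient* if $\mathrm{Pa}_j(G)$ omits one of $j-1,\dots,j-k$ in the forward case, or one of $j+1,\dots,j+k$ in the backward case.

In the stationary process at $\varepsilon=0$, deleting lag $r$ from the full past raises the residual variance from 1 to at least $1+\beta_r^2/M$. The same holds for the future, by reflection. By Lemma 1 and (B.1), a deficient node satisfies
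$$
\operatorname{Var}(\mathsf X_j\mid\mathsf X_{\mathrm{Pa}_j(G)})-\omega_j^\sigma\ge\min_r\beta_r^2/M-C(\rho^{R''}+\varepsilon)\ge c
$$
for large $R''$ and small $\varepsilon_0$. At every other node this difference is non-negative.

Let $K$ count the nodes that are deficient or have $r_j<R''$. There are at most $2R''|Z|$ nodes of the second kind, so (B.5) gives the first claim. A node that is neither in $F$ nor counted by $K$ has all its $G_0$-parents in $G$. This gives the second claim. ∎

### B.4 Posterior concentration

**Lemma 4.** Under (C3), $\mathbb E\{T(G)-T(G_0)\}\le o(p)$.

*Proof.* Condition on the parameters and fix $\eta>0$. For a parent set $S$ of node $j$, the ratio $\mathrm{RSS}_j/\operatorname{Var}(\mathsf X_j\mid\mathsf X_S)$ has the $\chi^2_{n-|S|}$ distribution. There are at most $p^{d_{\rm in}+1}$ pairs $(j,S)$. Chi-squared tail bounds and (C3) show that $\sum_j\mathrm{RSS}_j(G)/\{nT(G)\}\to1$ in probability, uniformly over the admissible DAGs and over the parameters.

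Since $T(G_0)\le Mp$, there is $c_\eta>0$ such that, with probability tending to one, every admissible $G$ with $T(G)\ge T(G_0)+\eta p$ satisfies
$$
\phi(G)-\phi(G_0)\le\lambda kp-c_\eta np.
$$
The normalizing constant of $\pi_n$ is at least $e^{\phi(G_0)}$. The posterior probability of these DAGs is therefore at most $p!\exp(\lambda kp-c_\eta np)$, which tends to zero. As $T(G)\le Mp$ and $\eta$ is arbitrary, the lemma follows. ∎

Lemmas 3 and 4 give
$$
c_*\,\mathbb EK+\mathbb E\sum_{j\in F}g_j\le o(p). \tag{B.6}
$$

Suppose that $\mu=\mathbb Eg_0>0$. Divide $[p]$ into blocks of a fixed length $\ell$ and a shorter remainder. Call a block *poor* if its sum of $g_j$ is less than $\mu\ell/2$. Let $q_\ell$ be the probability that a given block is poor, and let $N$ be the number of poor blocks.

A block that meets both $F$ and its complement contains a node of $Z$. Hence all but $\ell(K+N+1)$ nodes of $F$ lie in blocks that are contained in $F$ and are not poor. Since $g_j-\mu/2\ge-2b$,
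$$
\sum_{j\in F}g_j\ge\frac\mu2|F|-2b\ell(K+N+1).
$$
Substituting this into (B.6) and using $\mathbb EN\le pq_\ell/\ell$, we find
$$
(c_*-2b\ell)\,\mathbb EK+\frac\mu2\,\mathbb E|F|\le2bq_\ell\,p+o(p). \tag{B.7}
$$

### B.5 Proof of Theorem 2

Take $G_0=G^\dagger$. Here $L=L_0$, and in the two-sided model
$$
\mathsf X_j-\sum_r\beta_r\mathsf X_{j+r}=\sum_su_s\mathsf e_{j+s}.
$$
The variance of this expression bounds $\omega_j'$ from above. Substituting the translate of $x^*$ into (B.1) bounds $\omega_j'$ from below. Together these give
$$
\Big(\sum_su_s^2/\omega_{j+s}\Big)^{-1}\le\omega_j'\le\sum_su_s^2\omega_{j+s}.
$$
The function $h$ is strictly convex, and $x\mapsto h(1/x)$ is strictly convex on $(0,2)$. By Jensen's inequality, the value of $h$ at either endpoint is at most $\sum_su_s^2h(\omega_{j+s})$. By convexity,
$$
h(\omega_j')\le\sum_su_s^2h(\omega_{j+s}). \tag{B.8}
$$
The inequality is strict unless all $\omega_{j+s}$ with $u_s\ne0$ coincide. At least two $u_s$ are nonzero and the variances are non-degenerate, so it is strict with positive probability. Taking expectations gives $\mu>0$.

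Summing (B.8) over any interval $J$ also gives
$$
\sum_{j\in J}g_j\ge\sum_su_s^2\sum_{j\in J}\{h(\omega_j)-h(\omega_{j+s})\}\ge-C\varepsilon^2\sum_s|s|u_s^2\ge-C\varepsilon^2.
$$
Thus $\sum_{j\in F}g_j\ge-C\varepsilon^2K$. For small $\varepsilon_0$, (B.6) implies $\mathbb EK=o(p)$.

Now (B.7) gives $\limsup\mathbb E|F|/p\le4bq_\ell/\mu$ for every $\ell$. By the ergodic theorem, $q_\ell\to0$ as $\ell\to\infty$, so $\mathbb E|F|=o(p)$. Lemma 3 yields $\mathbb E|G^\dagger\setminus G|=o(p)$. Since $|G^\dagger|=|G^*|\sim kp$, the theorem follows. No restriction on $\varepsilon_0$ involved the law of $\zeta_0$. ∎

### B.6 Proof of Theorem 3

Write $L=L_0-\varepsilon\Xi$, where $\Xi_{s,s-r}=\xi_{sr}$. In operator norm,
$$
\Theta=\Theta_0-\varepsilon\{\Xi^{\rm T}L_0+L_0^{\rm T}\Xi+L_0^{\rm T}\operatorname{diag}(\zeta)L_0\}+O(\varepsilon^2).
$$
Restrict this to $(-\infty,0]$ and expand the inverse. By (B.2), the column of the unperturbed inverse at index 0 is $x^*$. Therefore
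$$
\omega_0'=1+\varepsilon\sum_s\big\{u_s^2\zeta_s+2u_s\,\xi_s^{\rm T}\psi^{(s)}\big\}+O(\varepsilon^2),
$$
uniformly in the parameters. Since $h(1+x)=x^2/2+O(|x|^3)$, independence gives
$$
\mathbb E\{h(\omega_0')-h(\omega_0)\}=\varepsilon^2D/2+O(\varepsilon^3).
$$
Take $G_0=G^*$ if $D>0$, and $G_0=G^\dagger$ if $D<0$. For small $\varepsilon_1$, we then have $\mu\ge|D|\varepsilon^2/4$.

Changing $(\xi_s,\zeta_s)$ changes $\Theta$ by $O(\varepsilon)$, and only on $[s-k,s]^2$. By the resolvent identity and Lemma 1, this changes $\omega_j'$ by at most $C\varepsilon\rho^{|j-s|}$. It therefore changes $g_j$ by at most $C\varepsilon^2\rho^{|j-s|}$. So a block sum changes by at most some $d_s$, where $\sum_sd_s^2\le C\varepsilon^4\ell$.

The bounded differences inequality (McDiarmid, 1989) bounds the probability of falling more than $x$ below the mean by $\exp(-2x^2/\sum_sd_s^2)$. It extends to countably many independent variables by martingale convergence. Hence
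$$
q_\ell\le\exp(-cD^2\ell).
$$

Choose $\ell=\lfloor c_*/(4b)\rfloor$, which has order $\varepsilon^{-2}$. For small $\varepsilon_1$, we have $c_*-2b\ell\ge c_*/2\ge\mu/2$. Then (B.7) gives
$$
\limsup\frac{\mathbb E(K+|F|)}p\le\frac{4b}\mu\,q_\ell\le\frac C{|D|}\exp(-cD^2/\varepsilon^2).
$$
By Lemma 3, the same bound holds for $\limsup\mathbb E|G_0\setminus G|/|G^*|$. In view of (3), this proves both statements. ∎

### B.7 Proof of Corollary 2

Work with the stationary process at $\varepsilon=0$, and put
$$
\mathsf e'=\mathsf X_0-\sum_r\beta_r\mathsf X_r=\sum_su_s\mathsf e_s.
$$
By (B.2), $\operatorname{Cov}(\mathsf X_i,\mathsf e')=(L_0^{-1}u)_i=\psi_{-i}$.

Fix $s\le k$. The projection of $\mathsf e'$ on $\{\mathsf X_i:i<s\}$ is $\sum_{i<s}u_i\mathsf e_i$. Since $\mathsf e'$ involves only times $i\ge0\ge s-k$, the Markov property shows that this is also its projection on $(\mathsf X_{s-1},\dots,\mathsf X_{s-k})$. Computing the variance of the projection in both ways gives
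$$
\psi^{(s){\rm T}}\Gamma^{-1}\psi^{(s)}=\sum_{i<s}u_i^2.
$$
The formula for $D$ follows from $u_s=0$ for $s>k$ and
$$
2\sum_su_s^2\sum_{i<s}u_i^2=1-\sum_su_s^4.
$$
For $k=1$, use $\Gamma^{-1}=1-\beta^2$. ∎
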